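# The Memory Cost of Sequential Nonparametric Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a stream of randomly labeled samples from two distributions, a sequential two-sample test gathers evidence that they differ by predicting the labels. The best growth rate of the log-evidence is the mutual information $I$ between label and sample. We study the rates available to a test that has a free clock and $w$ memory states during its first $n$ steps. For large $n$, such a test is equivalent to the best of about $w/\log n$ fixed predictors. This holds simultaneously for all alternatives with a given pooled distribution and with label probabilities bounded away from 0 and 1. The count is accurate up to a factor polynomial in the precision and a factor logarithmic in the count itself. We deduce the minimax loss of rate, with its exact constant, on small Sobolev balls of smoothness above half the dimension, for $\log n\ll w\le n$. We also obtain a threshold for nondecreasing memory budgets $w_t$. If $w_t/\log t\to\infty$, one test attains $I$ and the first-order optimal expected stopping time for every pair of distinct distributions. Otherwise no test has the guarantee $I+\log\lambda$ of Lhéritier and Cazals, for any nontrivial $\lambda$. Consistency alone needs one bit.

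## 1 Introduction

### 1.1 Background

Let $P$ and $Q$ be unknown distributions on $\mathbb R^d$. A sequential two-sample test reads samples one at a time and may reject $P=Q$ at any moment. Lhéritier and Cazals [1] draw the population of each sample at random and predict this label from the sample. They prove that every predictor gives a p-value that is valid under optional stopping. For distributions with densities and any $\lambda<1$, their nearest neighbor construction satisfies

$$\liminf_{n}\ -\tfrac1n\log p_n\ \ge\ I+\log\lambda\quad\text{a.s.}\tag{1}$$

This inequality yields their $\lambda$-consistency theorem. The construction stores all the data, and they ask whether consistency is possible with constant memory.

Later work falls into two groups. The first places no limit on memory. It includes a predictor with $\lambda=1$ [2] and the betting tests of [3, 4]. Ramdas [5] attains the optimal rate for all pairs of laws on a standard Borel space and all limiting sample-size ratios. Degenne and Serré [6] identify the optimal rate and the first-order optimal expected stopping time for general composite nulls.

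The second group continues the study of testing with finite memory begun by Cover [7] and by Hellman and Cover [8]. It includes bounds on the error decay for two simple hypotheses [9] and memory–sample trade-offs for discrete distributions [10]; see the survey [11]. These results do not give the growth rates that a small memory can achieve over a nonparametric family.

### 1.2 Contributions

We work with the random labels of [1] and the time-varying machines of [7]. The clock and the update rule are free, and everything that depends on past data is counted.

The main result is a two-way correspondence between tests and finite sets of predictors. For large $n$, the best of $K$ bounded predictors can be matched within $\varepsilon$ using $\varepsilon^{-O(1)}K\log n$ states (Theorem 1). Conversely, every test with $w$ states is matched within $\varepsilon$ by the best of at most $1+K\log(2+K)$ predictors, where $K=\varepsilon^{-O(1)}w/\log n$ (Theorem 2). The converse concerns alternatives with a fixed pooled distribution and with label probabilities in $[a,1-a]$. Its point is that the states needed to know the alternative and the states needed to keep the evidence must *multiply*.

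Two consequences strengthen the theorem of [1].

* With any nondecreasing budget $w_t\gg\log t$, hence with $(1+o(1))\log_2\log t$ bits, (1) holds with $\lambda=1$ and without densities. For every other nondecreasing budget, (1) fails for some pair of densities whenever it is not vacuous (Theorem 3).
* For a class of alternatives covered by the converse, losing at most $\delta$ in rate takes about $N(\delta)\log n$ states, where $N$ is the covering number in relative entropy (Theorem 4). On small Sobolev balls with smoothness above $d/2$, this gives the minimax loss with its exact constant (Corollary 1).

Finally, two states suffice for consistency against every alternative (Proposition 1). This answers the question of [1] when a clock is available.

## 2 Two-Sample Tests with Finite Memory

### 2.1 Problem statement

Fix $\theta\in(0,1)$ and put $\theta_*=\min(\theta,1-\theta)$. The observations $X_t=(L_t,Z_t)$ are i.i.d. With probability $\theta$ we have $L_t=0$ and $Z_t\sim P$. Otherwise $L_t=1$ and $Z_t\sim Q$. The null hypothesis is $P=Q$. Let $U_1,U_2,\dots$ be independent uniform variables, independent of the data.

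**Definition 1.** A *test with memory $(w_t)$* consists of a fixed initial state $S_0$ and measurable maps

$$(S_t,p_t)=\Phi_t(S_{t-1},X_t,U_t)\in\{1,\dots,w_t\}\times[0,1].$$

It is *valid* if $\mathbb P(\exists t:p_t\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$ whenever $P=Q$. We write

$$p_n^*=\min_{t\le n}p_t,\qquad \tau_\alpha=\inf\{t:p_t\le\alpha\},\qquad R_n=\tfrac1n\,\mathbb E[-\log p_n^*].$$

At level $\alpha$ the test rejects at time $\tau_\alpha$. We call $R_n$ its *rate*.

**Problem 1.** Describe the rates that one valid test with a given memory can achieve simultaneously over the alternatives.

### 2.2 Notation

Logarithms are natural. We write $H$ for binary entropy and $\mathrm{kl}$ for binary relative entropy.

An alternative is described by the pooled distribution $\mu=\theta P+(1-\theta)Q$ and the function $\eta(z)=\mathbb P(L=0\mid Z=z)$. Let $G_\eta$ be the law of $X$, and let $G_0$ be the null law with the same $\mu$. We use $\mathbb P_\eta,\mathbb E_\eta$ and $\mathbb P_0,\mathbb E_0$ accordingly. The mutual information is $I=\mathrm{KL}(G_\eta\|G_0)\le H(\theta)<1$. It is positive exactly when $P\ne Q$.

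A *predictor* is a measurable function $q:\mathbb R^d\to(0,1)$. Its *score* is

$$f_q(0,z)=\log\frac{q(z)}\theta,\qquad f_q(1,z)=\log\frac{1-q(z)}{1-\theta},$$

and its *gain* is

$$\Gamma_\eta(q)=\mathbb E_\eta f_q=I-D(\eta\|q),\qquad D(\eta\|q)=\int\mathrm{kl}(\eta,q)\,d\mu.\tag{2}$$

Under every null, $e^{f_q}$ has mean one. The constant predictor $\theta$ has gain zero. For a finite set $F$ of predictors, put $\Gamma_\eta(F)=\max_{q\in F}\Gamma_\eta(q)$.

Let $0<a\le\theta_*$ and $A=\log(1/a)$. A function is *$a$-bounded* if its values lie in $[a,1-a]$. Let $\mathcal A(\mu,a)$ be the set of $a$-bounded $\eta$ with $\int\eta\,d\mu=\theta$. We use three elementary facts:

* An $a$-bounded predictor has $|f_q|\le A$.
* For $\eta\in\mathcal A(\mu,a)$, we have $a\le dG_\eta/dG_0\le1/a$.
* Clipping $q(z)$ to an interval containing $\eta(z)$ does not increase $\mathrm{kl}(\eta(z),q(z))$.

The letters $c,C$ denote positive constants that depend only on $a$ and may change from line to line. The precision $\varepsilon$ lies in $(0,1/2]$, so constant factors can be absorbed into $\varepsilon^{-C}$. We always take $n\ge3$.

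### 2.3 The benchmark

The following bounds are standard, and hold whatever the memory.

**Lemma 1.** For a valid test and any alternative, $\mathbb P_\eta(p_n^*\le e^{-u})\le\theta_*^{-n}e^{-u}$. Moreover, $\limsup_n-\frac1n\log p_n^*\le I$ a.s., and $\limsup_nR_n\le I$.

*Proof.* The first bound follows from $dG_\eta/dG_0\le1/\theta_*$. It makes the variables $-\frac1n\log p^*_n$ uniformly integrable. Let $\Lambda_n$ be the log-likelihood ratio of the first $n$ observations. For $x>0$, a change of measure gives

$$\mathbb P_\eta\big(p_n^*\le e^{-n(I+2x)},\ \Lambda_n\le n(I+x)\big)\le e^{-nx}.$$

Since $\Lambda_n/n\to I$ a.s., the Borel–Cantelli lemma gives the almost sure bound. Uniform integrability gives the bound on $R_n$. ∎

## 3 From Predictors to Tests

The test below never stores its evidence. It selects a predictor and a rate, and then remembers only whether every short block of data has achieved that rate.

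Take integers $0=T_0<T_1<T_2<\cdots$ with $T_1\ge2$, and call $(T_{k-1},T_k]$ *epoch $k$*. Take nonempty finite sets $F_k$ of predictors, and nondecreasing integers $m_k\ge2$ such that $|f_q|\le m_k$ for $q\in F_k$. Put $b_k=\lceil16m_k^4\log T_k\rceil$.

**Lemma 2.** There is a valid test with at most $C_0m_k^{10}|F_k|\log T_k$ states in epoch $k$, where $C_0$ is absolute, that has the following property. For every alternative, every $k\ge2$ and every $t$ in epoch $k$, with probability at least $1-4T_{k-1}^{-7}$,

$$-\log p_t\ \ge\ t\min_{i\in\{k-1,k\}}\Big(\Gamma_\eta(F_i)-\frac5{m_i}\Big)-T_{k-2}-\sum_{i=k-1}^k(|F_i|+1)b_i-k.\tag{3}$$

Finitely many initial epochs may be skipped, using a single state. Then (3) holds whenever epochs $k-1$ and $k$ are not skipped.

*Proof.* **Construction.** Split epoch $k$ into blocks of length $b_k$, ignoring a final incomplete block. Round all scores down to multiples of $1/m_k$.

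In each of the first $|F_k|$ blocks, evaluate one member of $F_k$: average its rounded scores, and round the average down to a multiple of $1/m_k$. Keep the largest value $\hat r_k$ and a predictor attaining it. Put $r_k=\hat r_k-2/m_k$.

The remaining blocks are *checking blocks*. Such a block passes if the average rounded score of the selected predictor is at least $r_k$. Let $n_k(t)$ be the number of samples in the checking blocks of epoch $k$ completed by time $t$. This number is deterministic. Put $E_k(t)=\exp(r_kn_k(t))$ if all these blocks passed, and $E_k(t)=0$ otherwise. If there are no such blocks, as in a skipped epoch, put $E_k(t)=1$. The output is 1 in epoch 1. In epoch $k\ge2$ it is

$$p_t=\min\Big\{1,\ \frac{2^{k-1}}{E_{k-1}(T_{k-1})\,E_k(t)}\Big\}.$$

**Memory.** The state holds one member of $F_k$ and the running sum of the current block. It also holds a rounded average and a pass flag for each of epochs $k-1$ and $k$. This makes at most $|F_k|(2m_k^2b_k+1)\cdot4(2m_k^2+1)^2$ states.

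**Type I error.** Let $q_i$ be the selected predictor if time $i$ lies in a checking block, and $\theta$ otherwise. It is determined before time $i$. Hence, under every null,

$$M_t=\sum_{k\ge1}2^{-k}\exp\Big(\sum_{T_{k-1}<i\le t}f_{q_i}(X_i)\Big)$$

is a nonnegative martingale with $M_0=1$. It is the likelihood ratio of a switch distribution, as in [1]. If $p_t<1$, then $1/p_t\le M_{t'}$, where $t'\le t$ is the end of the last completed block of epoch $k$, or $T_{k-1}$ if there is none. Ville's inequality, $\mathbb P_0(\sup_tM_t\ge1/\alpha)\le\alpha$, gives validity.

**Growth.** Each block evaluates one predictor, chosen before the block starts. By Hoeffding's inequality, a block average in epoch $i$ deviates from its conditional mean by more than $1/m_i$ with probability at most $2e^{-b_i/(2m_i^4)}\le2T_i^{-8}$. So, with probability at least $1-4T_{k-1}^{-7}$, there is no such deviation in epochs $k-1$ and $k$.

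On this event, each completed selection has $\hat r_i\ge\Gamma_\eta(F_i)-3/m_i$, which allows for two roundings and one deviation. The selected rounded score has mean at least $\hat r_i-1/m_i$. Thus all checking blocks pass, and $r_i\ge\Gamma_\eta(F_i)-5/m_i$. Also

$$n_{k-1}(T_{k-1})+n_k(t)\ \ge\ t-T_{k-2}-\sum_{i=k-1}^k(|F_i|+1)b_i.$$

The minimum in (3) is less than 1. If it is positive, these inequalities give (3). Otherwise (3) is trivial. ∎

**Theorem 1.** Let $F$ be a nonempty finite set of $a$-bounded predictors. There is a valid test with $w_t\le\varepsilon^{-C}|F|\log(t+1)$ such that, for every alternative,

$$R_n\ge\Gamma_\eta(F)-\varepsilon\qquad\text{whenever}\quad n/\log n\ge\varepsilon^{-C}|F|.$$

*Proof.* Apply Lemma 2 with $F_k=F$, $m_k=m=\lceil\max(A,24/\varepsilon)\rceil$ and $T_k=m^k$ for $k\ge1$. For $t$ in epoch $k$ we have $T_k\le mt$, which gives the memory bound.

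If $n>m^2$ lies in epoch $k$, then $T_{k-2}\le n/m$ and $T_{k-1}\ge\sqrt n$. So, with probability at least $1-n^{-2}$,

$$-\log p_n\ge n\big(\Gamma_\eta(F)-6/m\big)-Cm^4|F|\log n\ge n\big(\Gamma_\eta(F)-\varepsilon/2\big).$$

Since $-\log p_n^*\ge-\log p_n\ge0$, taking expectations finishes the proof. ∎

## 4 From Tests to Predictors

We now prove the converse. Fix $\mu$, $a$ and $\varepsilon$, and a valid test with at most $w$ states at each time up to $n$. The proof attaches a predictor to every state, shows that each alternative needs many good states, and then subsamples the predictors.

### 4.1 The predictor attached to a state

Fix $v\ge2\varepsilon$ and put $\alpha=e^{-nv}$. Add an absorbing state $\dagger$, entered at time $\tau_\alpha$. Write the modified dynamics as $S_{t+1}=\psi_t(S_t,X_{t+1},U_{t+1})$. Define

$$h_n(s)=\mathbf 1\{s=\dagger\},\qquad h_t(s)=\mathbb E_0\,h_{t+1}(\psi_t(s,X,U)).$$

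Then $h_t(\dagger)=1$ and $h_0(S_0)=\mathbb P_0(p_n^*\le\alpha)\le\alpha$. Turning a test into a martingale in this way is a known device [12, 13]. What matters here is that the martingale is a function of the state.

Put $B_{t,s}(x,u)=h_{t+1}(\psi_t(s,x,u))/h_t(s)$, with $B_{t,s}=1$ if $h_t(s)=0$. Then $\mathbb E_0B_{t,s}=1$. Moreover,

$$h_{t+1}(S_{t+1})=h_t(S_t)\,B_{t,S_t}(X_{t+1},U_{t+1})$$

almost surely, whether $X_{t+1}$ is drawn from $G_0$ or from $G_\eta$.

**Lemma 3.** There are a number $\omega=c\varepsilon^2\le1/2$ and $a$-bounded predictors $q_{t,s}$ such that, for all $\eta\in\mathcal A(\mu,a)$,

$$\mathbb E_\eta B_{t,s}^{\,\omega}\le\min\big\{2,\ \exp\big(\omega(\Gamma_\eta(q_{t,s})+2\varepsilon)\big)\big\}.$$

*Proof.* By Jensen's inequality, $\mathbb E_\eta B_{t,s}^\omega\le a^{-\omega}$, which is at most 2 for small $c$.

Let $\tilde B(x)=\big(\varepsilon+\int_0^1B_{t,s}(x,u)\,du\big)/(1+\varepsilon)$ and $f=\log\tilde B$. Then $\mathbb E_0\tilde B=1$ and $f\ge-\log(2/\varepsilon)$. Jensen's inequality in $u$ gives

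$$\mathbb E_\eta B_{t,s}^\omega\le e^{\omega\varepsilon}\,\mathbb E_\eta e^{\omega f}.$$

For $\omega\le1/2$ we have $f^2e^{\omega f^+}\le\log^2(2/\varepsilon)+3e^f$. The mean of the right side under $G_\eta$ is at most $\log^2(2/\varepsilon)+3/a\le C/\varepsilon$. Using $e^x\le1+x+\frac12x^2e^{x^+}$ and taking $c$ small, we get

$$\mathbb E_\eta e^{\omega f}\le\exp\big(\omega(\mathbb E_\eta f+\varepsilon)\big).$$

Now put $\nu(z)=\theta\tilde B(0,z)+(1-\theta)\tilde B(1,z)$ and $\tilde q(z)=\theta\tilde B(0,z)/\nu(z)$. Then $f=f_{\tilde q}+\log\nu$ and $\int\nu\,d\mu=1$. Since $Z$ has law $\mu$ under $G_\eta$, Jensen's inequality gives $\mathbb E_\eta f\le\Gamma_\eta(\tilde q)$. Let $q_{t,s}$ be $\tilde q$ clipped to $[a,1-a]$. This does not decrease the gain. ∎

### 4.2 Each alternative needs many good states

Given $\eta$, call a pair $(t,s)$ with $0\le t<n$ and $s\ne\dagger$ *good* if $\Gamma_\eta(q_{t,s})\ge v-4\varepsilon$.

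The idea of the next lemma is that only good states push the evidence above a line of slope $v-\varepsilon$. If they are few, a small change of measure stalls the evidence at a chosen height above this line. Stalls at well-separated heights are disjoint events, so they cannot all be likely.

**Lemma 4.** Let $n\ge\varepsilon^{-C}$ and $\eta\in\mathcal A(\mu,a)$. If $\mathbb P_\eta(p_n^*\le e^{-nv})\ge\varepsilon/A$, then the number $J$ of good pairs is at least $c\varepsilon^7n\log n$.

*Proof.* Put $\gamma=\varepsilon/A$ and

$$y_t(s)=\log\frac{h_t(s)}\alpha-(v-\varepsilon)t\in[-\infty,\infty),\qquad Y_t=y_t(S_t),\qquad Y^*=\max_{t\le n}Y_t.$$

Then $Y_0\le0$, and $Y_n=\varepsilon n$ on $\{p_n^*\le\alpha\}$.

For $y\in(0,\varepsilon n)$, let $\mathbb P^y$ be the law under which $X_{t+1}$ is drawn from $G_0$ if $Y_t\ge y$, and from $G_\eta$ if $Y_t<y$. Define

$$u_t(y)=\mathbb E^ye^{\omega(Y_t-y)},\qquad\Psi(y)=\sum_{t=0}^nu_t(y).$$

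**Step 1: the average of $\Psi$ is controlled by $J$.** In conditional expectation, one step from state $s$ multiplies $e^{\omega Y_t}$ by $e^{-\omega(v-\varepsilon)}\,\mathbb EB_{t,s}^\omega$. This factor is at most $e^{-\omega\varepsilon}$ in the following cases:

* The input has law $G_0$, or $s=\dagger$. Here $\mathbb EB_{t,s}^\omega\le1$ and $v\ge2\varepsilon$.
* The input has law $G_\eta$, $s\ne\dagger$, and $(t,s)$ is not good. Here Lemma 3 applies.

In the remaining case, $(t,s)$ is good, $y_t(s)<y$, and the factor is at most 2. Therefore

$$u_{t+1}(y)\le e^{-\omega\varepsilon}u_t(y)+2\sum_{s:\,(t,s)\text{ good}}e^{\omega(y_t(s)-y)}\,\mathbf 1\{y_t(s)<y\}.$$

Each term of the last sum has integral at most $1/\omega$ over $y>0$, and so does $u_0(y)$. Summing over $t$ and using $1-e^{-\omega\varepsilon}\ge\omega\varepsilon/2$, we obtain

$$\frac1{\varepsilon n}\int_0^{\varepsilon n}\Psi(y)\,dy\le\frac{2(1+2J)}{\omega^2\varepsilon^2n}.\tag{4}$$

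**Step 2: choice of a height.** Let $\mathcal E_y=\{y\le Y^*<y+\sqrt n\}$. By Fubini's theorem, $\int\mathbb P_\eta(\mathcal E_y)\,dy\le\sqrt n$. Applying Markov's inequality to this bound and to (4), we find $y\in(0,\varepsilon n)$ with

$$\mathbb P_\eta(\mathcal E_y)\le\frac3{\varepsilon\sqrt n},\qquad\Psi(y)\le\frac{6(1+2J)}{\omega^2\varepsilon^2n}.\tag{5}$$

**Step 3: $\Psi(y)$ is large.** We claim that

$$\Psi(y)\ge\frac{\gamma\log n}{8A}.\tag{6}$$

If $\Psi(y)>\frac\gamma2e^{\omega\sqrt n}$, this follows from $n\ge\varepsilon^{-C}$. Otherwise,

$$\mathbb P^y(Y^*\ge y+\sqrt n)\le\Psi(y)e^{-\omega\sqrt n}\le\gamma/2.$$

The laws $\mathbb P^y$ and $\mathbb P_\eta$ agree up to the first time that $Y_t\ge y$. Hence $\mathbb P^y(Y^*\ge y)=\mathbb P_\eta(Y^*\ge y)\ge\gamma$, and so $\mathbb P^y(\mathcal E_y)\ge\gamma/2$.

By the chain rule over the first $n$ steps,

$$\mathrm{KL}(\mathbb P^y\|\mathbb P_\eta)=\mathrm{KL}(G_0\|G_\eta)\sum_{t<n}\mathbb P^y(Y_t\ge y)\le A\,\Psi(y).$$

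On the other hand, apply data processing to the event $\mathcal E_y$. With (5) and the inequality $\mathrm{kl}(x,p)\ge x\log\frac x{ep}$, this gives

$$\mathrm{KL}(\mathbb P^y\|\mathbb P_\eta)\ge\frac\gamma2\log\frac{\gamma\varepsilon\sqrt n}{6e}\ge\frac\gamma8\log n.$$

This proves (6). By (5) and (6), $1+2J\ge c\varepsilon^7n\log n$. The right side is at least 3 when $n\ge\varepsilon^{-C}$, and the lemma follows. ∎

### 4.3 The converse theorem

**Theorem 2.** Let $n\ge\varepsilon^{-C}$, and consider a valid test with at most $w$ states at each time up to $n$. Put $K=\varepsilon^{-C}w/\log n$. For every $\mu$, there is a set $F$ of at most $1+K\log(2+K)$ $a$-bounded predictors such that

$$R_n\le\Gamma_\eta(F)+\varepsilon\qquad\text{for all }\eta\in\mathcal A(\mu,a).$$

*Proof.* It is enough to prove the bound with $8\varepsilon$ in place of $\varepsilon$. Apply Section 4.1 to every multiple $v$ of $\varepsilon$ in $[2\varepsilon,A]$. List the resulting predictors $q_{t,s}$, $s\ne\dagger$, with multiplicity. The list has at most $Anw/\varepsilon$ entries and does not depend on $\eta$.

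Fix $\eta\in\mathcal A(\mu,a)$ and put $W=-\frac1n\log p_n^*$. Lemma 1 gives $\mathbb E_\eta(W-A)^+\le1/n\le\varepsilon$. Let $v(\eta)$ be the largest multiple $v$ of $\varepsilon$ in $[0,A]$ with $\mathbb P_\eta(W\ge v)\ge\varepsilon/A$. By maximality, $\mathbb E_\eta\min(W,A)\le v(\eta)+2\varepsilon$. Hence

$$R_n\le v(\eta)+3\varepsilon.\tag{7}$$

Put the constant predictor $\theta$ in $F$. This handles every $\eta$ with $v(\eta)\le\varepsilon$.

If $v(\eta)\ge2\varepsilon$, Lemma 4 shows that a fraction at least $1/K_0$ of the list satisfies $\Gamma_\eta(q)\ge v(\eta)-4\varepsilon$, where $K_0=C\varepsilon^{-8}w/\log n$. If $K_0<1$, there is no such $\eta$ and we are done. Otherwise, observe that in the Hilbert space $L^2(G_0)\oplus\mathbb R$,

$$\Gamma_\eta(q)-v(\eta)+4\varepsilon=\Big\langle\Big(\frac{dG_\eta}{dG_0},\ 4\varepsilon-v(\eta)\Big),\ (f_q,1)\Big\rangle.$$

Both vectors have norm at most $C$. Rescale them, and apply Lemma 5 of Appendix A to the uniform distribution on the list, with $\sigma=c\varepsilon$. We obtain at most $CK_0\varepsilon^{-2}\log(K_0/\varepsilon)\le K\log(2+K)$ predictors. For each remaining $\eta$, one of them has gain at least $v(\eta)-5\varepsilon$. Add them to $F$ and use (7). ∎

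## 5 The Memory Needed for Universality

### 5.1 All alternatives

**Theorem 3.** Let $(w_t)$ be a nondecreasing sequence of positive integers.

(i) If $w_t/\log t\to\infty$, there is a valid test with this memory such that, for all Borel laws $P\ne Q$,

$$-\tfrac1t\log p_t\to I\ \text{ a.s.},\qquad R_t\to I,\qquad\mathbb E\tau_\alpha\sim\frac{\log(1/\alpha)}I\quad(\alpha\to0).$$

No valid test has a larger limiting rate, or a smaller expected stopping time to first order.

(ii) Otherwise, for every valid test with this memory and every $\varepsilon$, there are two densities on $[0,1]^d$ with $I\ge H(\theta)-\varepsilon$ and $\liminf_nR_n\le\varepsilon$. In particular, for every $\lambda>e^{-H(\theta)}$, (1) fails for some pair of densities.

For $\lambda\le e^{-H(\theta)}$, the guarantee (1) is vacuous.

*Proof.* (i) Consider the predictors that take finitely many rational values, on sets from the algebra generated by the dyadic cubes. Enumerate them as $q_2,q_3,\dots$, and put $q_1=\theta$. For every alternative, $\sup_j\Gamma_\eta(q_j)=I$. Indeed, $\eta$ clipped to $[x,1-x]$ has gain tending to $I$ as $x\to0$. This clipped function is an $L^1(\mu)$ limit of functions $q_j$ with values in $[x,1-x]$. Approximation by refining partitions is used for the same purpose in [5].

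Apply Lemma 2 with $T_k=2^{k^2}$ for $k\ge1$ and $F_k=\{q_j:j\le m_k,\ |f_{q_j}|\le m_k\}$. In epoch $k\ge2$ we have $\log T_k\le4\log t$. So, after skipping finitely many epochs, we can let $m_k\le k$ tend to infinity slowly enough that $C_0m_k^{11}\log T_k\le w_t$ throughout epoch $k$.

The minimum in (3) tends to $I$, and the terms subtracted are $o(t)$. Thus, for every $x\in(0,I)$ and all large $t$,

$$\mathbb P_\eta\big(-\log p_t<t(I-x)\big)\le4T_{k-1}^{-7}\le t^{-2}.$$

The Borel–Cantelli lemma and Lemma 1 give the first two limits. Summing the same bound gives $\mathbb E\tau_\alpha\le\log(1/\alpha)/(I-x)+O(1)$.

For any valid test, Lemma 1 gives $p_n^*>0$ a.s. for every $n$, and then $\liminf_{\alpha\to0}\tau_\alpha/\log(1/\alpha)\ge1/I$ a.s. Fatou's lemma gives the matching lower bound on $\mathbb E\tau_\alpha$.

(ii) Choose $a<\theta_*$ with $H(a)\le\varepsilon$, and let $\mu$ be uniform on $[0,1]^d$. Take independent sets $D_1,D_2,\dots$ of measure $(\theta-a)/(1-2a)$, and put $\eta_j=a+(1-2a)\mathbf 1_{D_j}$. These alternatives lie in $\mathcal A(\mu,a)$ and have $I=H(\theta)-H(a)$. The functions $\eta_j-\theta$ are orthogonal in $L^2(\mu)$, with norm at most $1/2$.

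For an $a$-bounded $q$, put $\varphi=f_q(0,\cdot)-f_q(1,\cdot)$, so that $|\varphi|\le2A$. Since $\mathbb E_0f_q\le0$, we have $\Gamma_{\eta_j}(q)\le\langle\eta_j-\theta,\varphi\rangle$. By Bessel's inequality, this exceeds $\varepsilon/2$ for at most $4A^2/\varepsilon^2$ indices $j$.

Along some subsequence, $w_n/\log n$ is bounded. There, Theorem 2 with precision $\varepsilon/2$ gives sets $F$ of bounded size. So the number of $j$ for which $R_n>\varepsilon$ under $\eta_j$ is bounded along the subsequence. By the pigeonhole principle, some fixed $\eta_j$ has $R_n\le\varepsilon$ infinitely often.

Finally, (1) would give $\liminf_n R_n\ge I+\log\lambda$ by Fatou's lemma. This is impossible when $2\varepsilon<H(\theta)+\log\lambda$. ∎

### 5.2 Classes of alternatives

Let $\mathcal C\subset\mathcal A(\mu,a)$. A set $F$ of predictors is a *$\delta$-cover* if every $\eta\in\mathcal C$ has $D(\eta\|q)\le\delta$ for some $q\in F$. Let $N(\delta)$ be the least size of a $\delta$-cover. By clipping, we may take its members to be $a$-bounded.

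Let $W_n(\delta)$ be the least $w$ for which some valid test, with at most $w$ states up to time $n$, has $R_n\ge I-\delta$ on all of $\mathcal C$. The loss $\delta$ plays the role of $-\log\lambda$ in (1).

**Theorem 4.** Suppose that $\varepsilon<\delta$, $N(\delta+\varepsilon)\ge2$ and $n/\log n\ge\varepsilon^{-C}N(\delta-\varepsilon)$. Then

$$\varepsilon^{C}\,\frac{N(\delta+\varepsilon)}{\log N(\delta+\varepsilon)}\ \le\ \frac{W_n(\delta)}{\log n}\ \le\ \varepsilon^{-C}N(\delta-\varepsilon).$$

*Proof.* For the upper bound, apply Theorem 1 to a smallest $(\delta-\varepsilon)$-cover and use (2). For the lower bound, apply Theorem 2 with $w=W_n(\delta)$. By (2), the resulting $F$ is a $(\delta+\varepsilon)$-cover. So $N=N(\delta+\varepsilon)$ satisfies $N\le1+K\log(2+K)$. As $N\ge2$, this implies $K\ge cN/\log N$. ∎

When $\log N(\delta)$ grows like a power of $1/\delta$, the polynomial factors do not affect even the leading constant of the loss. We illustrate this with Sobolev balls.

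Take $\theta=1/2$ and $\beta>d/2$, and let $\rho>0$ satisfy $\rho^2\sum_{k\in\mathbb Z^d\setminus\{0\}}|k|^{-2\beta}\le1/4$. Let $\mathcal G^+$ be the set of real periodic functions $g$ on $[0,1]^d$ whose Fourier coefficients satisfy

$$\sum_{k\ne0}|k|^{2\beta}|\hat g(k)|^2\le\rho^2,\qquad|\hat g(0)|\le1/2.$$

Let $\mathcal G=\{g\in\mathcal G^+:\int\sin g=0\}$. Each $g\in\mathcal G$ defines the pair of densities $1\pm\sin g$. Its pooled distribution is uniform, and its label probability is $\eta_g=(1+\sin g)/2$.

Let $\Delta_n(w)$ be the infimum of $\sup_{g\in\mathcal G}(I-R_n)$ over valid tests with at most $w$ states up to time $n$. Let $V_d$ be the volume of the Euclidean unit ball.

**Corollary 1.** If $n\to\infty$, $w/\log n\to\infty$ and $w\le n$, then

$$\Delta_n(w)\ \sim\ \frac{\rho^2}2\left(\frac{\beta V_d}{d\,\log(w/\log n)}\right)^{2\beta/d}.$$

*Proof.* **Entropy in $L^2$.** We use the following result [14]. If an ellipsoid in a real Hilbert space has semi-axes $a_j\sim bj^{-s}$ with $b,s>0$, then its covering number at radius $r$ has logarithm asymptotic to $s(b/r)^{1/s}$ as $r\to0$.

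The mean-zero members of $\mathcal G^+$ form such an ellipsoid, with $s=\beta/d$ and $b=\rho V_d^{\beta/d}$. The set $\mathcal G^+$ is the product of this ellipsoid and an interval. By the Cauchy–Schwarz inequality, members of the ellipsoid are bounded by $1/2$. The intermediate value theorem then shows that $\mathcal G$ projects onto the whole ellipsoid. So both $\mathcal G$ and $\mathcal G^+$ have $L^2$ entropy asymptotic to $(\beta V_d/d)(\rho/r)^{d/\beta}$.

**Entropy in $D$.** Members of $\mathcal G^+$ are bounded by 1, so $\eta_g$ is $a$-bounded with $a=(1-\sin1)/2$. The set $\mathcal G^+$ is convex, and it is compact in the uniform norm because $\beta>d/2$. Hence members that are close in $L^2$ are uniformly close. The Bernoulli family with mean $(1+\sin x)/2$ has Fisher information 1. So, for values in $[-1,1]$,

$$\mathrm{kl}(\eta_g,\eta_{g'})=\tfrac12(g-g')^2\big(1+O(|g-g'|)\big).$$

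The centers of an $L^2$ cover of $\mathcal G^+$ of radius $r$ can be projected onto $\mathcal G^+$. They then give a $(1+o(1))r^2/2$-cover.

Conversely, fix a predictor $q$. By Pinsker's inequality, the set of $g\in\mathcal G$ with $D(\eta_g\|q)\le\delta$ has $L^2$ diameter $O(\sqrt\delta)$. It therefore lies in a band of uniform width $o(1)$ inside $[-1,1]$. Clip $q$ to the corresponding band, and write the result as $\eta_{g'}$. Every $g$ in the set then has $\|g-g'\|_2^2\le(2+o(1))\delta$. Together, the two directions give

$$\log N(\delta)\sim\frac{\beta V_d}d\Big(\frac{\rho^2}{2\delta}\Big)^{d/(2\beta)}.\tag{8}$$

**The loss.** Put $\ell=\log(w/\log n)$, and let $\delta$ be the claimed value of the loss. Fix $x\in(0,1/2)$ and take $\varepsilon=x\delta$. Then $\varepsilon^{-C}=e^{o(\ell)}$, which is also $n^{o(1)}$.

By (8), $\varepsilon^{-C}N((1+x)\delta)=o(w/\log n)$. Since $w\le n$, Theorem 1 applies to a smallest $(1+x)\delta$-cover. It gives $\Delta_n(w)\le(1+2x)\delta$ eventually.

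For any test with $w$ states, Theorem 2 gives a set $F$ with $\log|F|\le(1+o(1))\ell$. By (8), eventually no such set is a $(1-x)\delta$-cover. Hence $\Delta_n(w)\ge(1-2x)\delta$. Let $x\to0$. ∎

### 5.3 Consistency with one bit

If no rate is required, Cover's idea of waiting for long runs [7] adapts to the nonparametric problem.

**Proposition 1.** There is a valid test with two states such that $\mathbb E\tau_\alpha<\infty$ for all $P\ne Q$ and all $\alpha\in(0,1)$.

*Proof.* Enumerate the algebra generated by the dyadic cubes as $D_1,D_2,\dots$. Given $j$, turn an observation into a random bit that equals 1 with probability

$$\tfrac12+\tfrac12(\mathbf 1\{L=0\}-\theta)\mathbf 1_{D_j}(Z).$$

This bit has mean $\pi_j=\frac12+\frac12\theta(1-\theta)(P(D_j)-Q(D_j))$. Under the null, every $\pi_j$ equals $1/2$. Under an alternative, some $\pi_j$ exceeds $1/2$.

In stage $m=1,2,\dots$, run $k_m=\lfloor2^m/(m^2(m+1))\rfloor$ trials for each $j\le m$. A trial uses $m$ new observations and succeeds if all its bits equal 1. Two states suffice to check this. Output $1/m$ at the end of a successful trial, and 1 at all other times.

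Under the null, the probability of a success in stage $m$ or later is at most $\sum_{i\ge m}1/(i(i+1))=1/m$. So the test is valid.

If $\pi_j>1/2$, then stage $m\ge j$ has no success with probability at most $\exp(-k_m\pi_j^m)$. This decays doubly exponentially in $m$, while stage $m$ lasts at most $2^m$ steps. Hence $\mathbb E\tau_\alpha<\infty$. ∎

## 6 Conclusion

On $a$-bounded alternatives with a fixed pooled distribution, a sequential two-sample test must spend about $\log_2\log n$ bits on its evidence. Only the remaining bits can describe the alternative. This gives the memory threshold for the guarantee of [1] and the exact asymptotic loss on small Sobolev balls.

Three questions remain. The powers of $\varepsilon$ in Theorems 1 and 2 do not match, which matters for finite-dimensional classes. Theorem 2 treats one pooled distribution at a time, and we do not know whether a single set of predictors of comparable size serves for all of them. Finally, our tests are not designed to be computationally efficient or to perform well on small samples.

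## Appendix A. Small hitting sets with a margin

The next lemma combines the double sampling argument of Haussler and Welzl [15] with the perceptron argument [16]. We need its bound to be independent of the size of the support.

**Lemma 5.** Let $f$ be a finitely supported random vector in the unit ball of a Hilbert space. Let $K\ge1$ and $0<\sigma\le1/2$. There is a subset $F$ of the support, of size at most $C_1K\sigma^{-2}\log(K/\sigma)$ with $C_1$ absolute, that has the following property. Whenever $\|u\|\le1$ and $\mathbb P(\langle u,f\rangle\ge0)\ge1/K$, some $f'\in F$ satisfies $\langle u,f'\rangle\ge-\sigma$.

*Proof.* Draw independent copies $f_1,\dots,f_{2k}$, where $k\ge8K$. Let $\mathcal E$ be the event that $\{f_1,\dots,f_k\}$ lacks the property. On $\mathcal E$, choose a witness $u$ depending only on these $k$ vectors. By Chebyshev's inequality, with conditional probability at least $1/2$, at least $k/(2K)$ indices $i>k$ satisfy $\langle u,f_i\rangle\ge0$.

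Start from $u'=0$. While some $i\le2k$ has $|\langle u-u',f_i\rangle|>\sigma/2$, add $\pm\sigma f_i/2$ to $u'$, using the sign of that inner product. Each step reduces $\|u-u'\|^2$ by at least $\sigma^2/4$. So the final $u'$ belongs to a set of at most $(4k+1)^{4/\sigma^2}$ vectors, and this set depends only on the unordered sample.

Thus, with probability at least $\mathbb P(\mathcal E)/2$, some $u'$ in this set satisfies $\langle u',f_i\rangle\ge-\sigma/2$ for no $i\le k$ and for at least $k/(2K)$ indices $i>k$.

Now exchange each pair $f_i,f_{k+i}$ independently with probability $1/2$. This preserves the law of the sample. For a fixed $u'$, the configuration just described has probability at most $2^{-k/(2K)}$. Therefore

$$\mathbb P(\mathcal E)\le2(4k+1)^{4/\sigma^2}2^{-k/(2K)}.$$

This is less than 1 for $k=\lfloor C_1K\sigma^{-2}\log(K/\sigma)\rfloor$ with $C_1$ large. ∎
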